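\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\onabla}{\overline\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cocl}{cocl}
\DeclareMathOperator{\prox}{prox}

\title{On the implicit programming approach to degenerate equilibria:\\ adjoint equations without constraint qualifications}
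\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the implicit programming approach to Mathematical Programs with Equilibrium Constraints (MPECs) governed by $0\in f(x,y)+\nabla_yg(x,y)^T\partial h(g(x,y))$. Here $f$ is $C^1$, $g$ is $C^2$, and $h$ is a closed convex function definable in an o-minimal structure, e.g., the indicator of an orthant or of the semidefinite cone. If a multiplier exists and a second-order condition holds, the adjoint equation is solvable, although it may be singular for all $x$ in an open set. We prove that every solution of it, for every multiplier, gives the derivative of a continuous solution mapping on a dense open set, and its approximate derivative almost everywhere. Nondegeneracy, constant rank and strict complementarity are not needed. For strongly monotone convex problems with definable data and constraints independent of $x$, the adjoint equation gives a semismooth derivative at every point. In this class a regularized adjoint equation remains valid when multipliers do not exist and the equilibrium is computed inexactly. The relation required between regularization and residual is sharp. For a semismooth objective and a compact convex set of controls, it leads to a bundle method whose accumulation points satisfy a stationarity condition.
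\end{abstract}

\section{Introduction}

The implicit programming (ImP) approach eliminates the state $y$ from the MPEC
\begin{equation}\label{MPEC}
\begin{array}{ll}
\mbox{minimize}&\varphi(x,y)\\
\mbox{subject to}&0\in f(x,y)+Q(x,y),\\
&x\in U_{ad}
\end{array}
\end{equation}
by means of a solution mapping $\sigma$. One then minimizes the reduced objective $\vartheta(x)=\varphi(x,\sigma(x))$ by a method of nonsmooth optimization \cite{LPR,OKZ,Dem}. The first-order information is obtained from an adjoint equation. Gfrerer, Ko\v{c}vara and Outrata \cite{GKO}, building on \cite{GO26}, have shown that one subspace from the SC (subspace containing) derivative of $Q$ suffices to set up this equation, provided $Q$ is SCD-semismooth$^*$ and a regularity condition holds. Its solution yields a pseudosubgradient, with which a bundle method converges.

This leaves the task of finding such a subspace. In most applications $Q$ is a composite,
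\begin{equation}\label{Q}
Q(x,y)=\nabla_yg(x,y)^T\partial h(g(x,y)),
\end{equation}
with a smooth mapping $g$ and a simple convex function $h$. The SC derivative of $\partial h$ is known, but passing to $Q$ has required a constraint qualification. The classical sensitivity theorem \cite{Fia} assumes linear independence of the active gradients and strict complementarity. For inequality constraints, the weaker combination of the Mangasarian--Fromovitz and constant rank conditions (MFCQ and CRCQ) is used in \cite{RD}, \cite{Dem} and \cite[Section 3.2]{GKO}. For polyhedral sets, Han and Sun \cite{HS} found a generalized Jacobian of the projection that needs no qualification; see also \cite{LST}. For conic constraints, the implicit function theorems behind the differentiation of cone programs \cite{Agr,BLPS} assume nonsingular Jacobians of the optimality system. The results of \cite{BPS} on monotone inclusions presuppose a generalized Jacobian of the resolvent, which is the missing object here. The recent paper \cite{BPT} works with arbitrary multipliers under a qualification condition, but it differentiates the optimal value and not the solution.

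Degeneracy cannot be dismissed as exceptional. Genericity theorems such as \cite{DIL} perturb the constraints, whereas in \eqref{MPEC} only $x$ varies. The multipliers may well be nonunique for all $x$ in an open set. The aim of this paper is to show that the adjoint equation is correct nevertheless. Let $f$ be $C^1$, let $g$ be $C^2$, and let $h$ be closed, convex and definable in an o-minimal structure. We prove the following.
\begin{enumerate}
\item Suppose that $\sigma$ is continuous and that, at each $x$, some multiplier satisfies a second-order condition. Then $\sigma$ is $C^1$ on a dense open set and approximately differentiable almost everywhere. In both cases its derivative is obtained from \emph{any} multiplier, \emph{any} SC subspace of $\partial h$ and \emph{any} solution of the adjoint equation. This also determines the Lipschitz constant of $\sigma$ on convex open sets (Theorem~\ref{ThDiff}). The constraints may depend on $x$, and $f,g$ need not be definable.
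\item For strongly monotone convex problems with definable $f,g$, constraints independent of $x$ and existing multipliers, the adjoint equation yields a semismooth derivative at every $x$ (Corollary~\ref{CorImP}). This extends the Han--Sun Jacobian from polyhedra to sets such as spectrahedra with a Slater point (Corollary~\ref{CorChain}). Definability of $g$ cannot be replaced by $C^\infty$ smoothness (Example~\ref{ExFlat}).
\item In the same class, existence of multipliers and exact solution of the equilibrium can both be dispensed with if the adjoint equation is regularized (Theorem~\ref{ThInexact}). For bounded multipliers, the regularization parameter has to dominate the squared constraint residual, and this is sharp (Example~\ref{ExDiscs}). For a semismooth $\varphi$ and a compact convex $U_{ad}$, a bundle method with this oracle has only stationary accumulation points (Theorem~\ref{ThBundle}).
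\end{enumerate}

The proofs rest on one observation. The triples $(g,\nabla_yg,f)$ which admit a multiplier form a definable set that does not depend on the functions $f$ and $g$. Every solution of the adjoint equation defines a normal vector to a fixed stratification of this set (Theorem~\ref{ThNormal}). Stratified sets of jets are familiar from genericity theory in parametric optimization \cite{JJT}, where the data are assumed transversal to the strata. We need no transversality. We also use the projection formula of \cite{BDLS} and the link between conservative fields \cite{BP} and semismoothness found in \cite{DD}. Our passage to the limit in Section~5 is related to Schechtman's theorem on limits of gradients in definable families \cite{Sch}.

Section 2 collects the tools. Section 3 introduces the adjoint equation and proves the normality theorem. Section 4 applies it to the ImP approach, and Section 5 treats inexact equilibria and equilibria without multipliers.

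Our notation is mostly standard. We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, $e_i$ for the unit vectors, $B^\dagger$ for the pseudoinverse and $\delta_X$ for the indicator function of a set $X$. Further, $T_X(x)$ is the contingent cone and $N_X(x)$ is the normal cone of convex analysis. Jacobians are denoted by $\nabla$, and the B-Jacobian $\onabla F(x)$ is the set of limits of Jacobians of $F$ at points tending to $x$. We identify gradients of real functions with column vectors.

\section{Preliminaries}

\subsection{Semismooth derivatives and SC derivatives}

Let $\Omega\subset\R^n$ be open, let $F:\Omega\to\R^m$, and let $\Psi:\Omega\tto\R^{m\times n}$ be locally bounded with nonempty values. Following \cite{GO26}, we call $F$ \emph{semismooth with respect to $\Psi$} ($\Psi$-ss) on $\Omega$ if for every $\bar x\in\Omega$
\[
\sup_{G\in\Psi(x)}\norm{F(x)-F(\bar x)-G(x-\bar x)}=o(\norm{x-\bar x})\quad\mbox{as }x\to\bar x.
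\]
Let $\cocl\Psi$ arise from $\Psi$ by closing its graph and taking convex hulls of the values. We use two facts from \cite[Lemmas 3.4, 3.6 and Proposition 3.9]{GO26}.
\begin{itemize}
\item[(S1)] A composition of semismooth mappings is semismooth with respect to the products of their derivatives.
\item[(S2)] If $F$ is $\Psi$-ss on $\Omega$, then it is locally Lipschitz and $(\cocl\Psi)$-ss. Moreover, $\co\onabla F\subset\cocl\Psi$, and $(\cocl\Psi)(x)=\{\nabla F(x)\}$ for almost every $x$.
\end{itemize}

Let $h:\R^l\to\R\cup\{\infty\}$ be proper, lower semicontinuous (lsc) and convex. Then $\lambda\in\partial h(w)$ is equivalent to $w=\prox_h(w+\lambda)$. For such a pair put
\[
\B(w,\lambda):=\co\onabla\prox_h(w+\lambda).
\]
This set is nonempty and consists of symmetric matrices with eigenvalues in $[0,1]$. With $B\in\B(w,\lambda)$ we associate the subspace
\[
M_B:=\rge(B,I-B)=\{(a,a^*)\in\R^l\times\R^l\mid a=B(a+a^*)\}.
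\]
The SC derivative of $\partial h$ at $(w,\lambda)$ consists of the subspaces $M_B$ with $B\in\onabla\prox_h(w+\lambda)$; cf.\ \cite{GO22}. By diagonalizing $B$ one finds that $W:=B^\dagger(I-B)$ is symmetric positive semidefinite and
\begin{gather}
M_B=\{(a,a^*)\mid a\in\rge B,\ a^*-Wa\in\ker B\},\label{MB}\\
\sk{a,b^*}=\sk{b,a^*}\quad\mbox{for all }(a,a^*),(b,b^*)\in M_B.\label{selfadj}
\end{gather}

\subsection{Definable sets and mappings}

We fix an o-minimal expansion of the real field and call its sets, and mappings with graphs in it, \emph{definable}. The reader may think of semialgebraic sets. Larger structures contain also the exponential function and all analytic functions restricted to compact boxes. Sets given by first-order formulas over definable sets are definable. The following facts can be found in \cite{vdD,vdDM}, and the last one in \cite{BDLS}.
\begin{itemize}
\item[(D1)] A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is $C^1$ off a finite set and has one-sided limits in $[-\infty,\infty]$. A definable multifunction with nonempty values has a definable selection. A definable set with empty interior is nowhere dense.
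\item[(D2)] Given finitely many definable sets and mappings, the ambient space has a decomposition into finitely many $C^1$ cells, such that each set is a union of cells and each mapping is $C^1$ on the cells in its domain. Cells are definable embedded $C^1$ manifolds. The projection onto the leading coordinates maps each cell submersively onto a cell, and these images form a decomposition again.
\item[(D3)] If $F:\R^l\to\R^l$ is definable and locally Lipschitz, then $\R^l$ has a finite definable partition with the following property. For every $C^1$ curve $z$ lying in one piece, $(F\circ z)'(t)=Bz'(t)$ for all $t$ and all $B\in\co\onabla F(z(t))$.
\end{itemize}
Statement (D3) is the projection formula of \cite{BDLS}, applied to the components of $F$. The next lemma is essentially contained in \cite{DD}.

\begin{lemma}\label{LemCurve}
Let $F:\Omega\to\R^m$ be continuous and definable, and let $\Psi$ be definable and locally bounded with nonempty values. Assume that for each definable $C^1$ curve $x(\cdot)$ in $\Omega$ and each definable selection $G(t)\in\Psi(x(t))$ one has $(F\circ x)'(t)=G(t)x'(t)$ for all but countably many $t$. Then $F$ is $\Psi$-ss on $\Omega$.
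\end{lemma}
\begin{proof}
Otherwise (D1) gives $\bar x\in\Omega$, $\delta>0$ and definable $C^1$ curves $x(t)$ and $G(t)\in\Psi(x(t))$, $0<t<t_0$, with $\norm{x(t)-\bar x}=t$ and
\[
\norm{F(x(t))-F(\bar x)-G(t)(x(t)-\bar x)}\ge\delta t.
\]
As $t\downarrow0$, the bounded functions $(x(t)-\bar x)/t$ and $G(t)$ have limits $u$ and $\bar G$. The components of $x'$ and $(F\circ x)'$ have limits too. By l'H\^opital's rule $x'(t)\to u$, and so $(F\circ x)'(t)\to\bar Gu$. A second application of the rule gives $(F(x(t))-F(\bar x))/t\to\bar Gu$, a contradiction.
\end{proof}

\begin{lemma}\label{LemFamily}
Let $F(t,\eps)$ be definable for $t$ in an open interval and $0<\eps<\eps_0(t)$, and assume that $F(t,\eps)$ has a finite limit $F_0(t)$ as $\eps\downarrow0$ for each $t$. Then $\partial_tF(t,\eps)\to F_0'(t)$ as $\eps\downarrow 0$ for all but finitely many $t$.
\end{lemma}
\begin{proof}
By (D2), after deleting finitely many $t$ and decreasing $\eps_0$, we may assume that $\eps_0$, $F$ and $F_0$ are $C^1$. We may also assume that $F$ is scalar and $F_0=0$. Suppose that the limit of $\partial_tF(t,\eps)$ is nonzero for infinitely many $t$. Then it is, say, positive on an interval. There are positive definable functions $a,b$ on this interval with $\partial_tF(t,\eps)\ge a(t)$ for $\eps<b(t)$. On a subinterval $[t_1,t_2]$ both are continuous, hence bounded below by some $\delta>0$. Thus $F(t_2,\eps)-F(t_1,\eps)\ge\delta(t_2-t_1)$ for $\eps<\delta$, which contradicts $F_0=0$.
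\end{proof}

\section{On the adjoint equation of a degenerate equilibrium}

The following assumptions hold in the rest of the paper.
\begin{itemize}
\item[(H1)] $f:\R^n\times\R^m\to\R^m$ is $C^1$ and $g:\R^n\times\R^m\to\R^l$ is $C^2$.
\item[(H2)] $h:\R^l\to\R\cup\{\infty\}$ is proper, lsc, convex and definable.
\end{itemize}
Assumption (H2) admits the indicators of polyhedra and of Lorentz, semidefinite and exponential cones. It also admits the usual norms, which give variational inequalities of the second kind.

Let $S(x):=\{y\mid 0\in f(x,y)+Q(x,y)\}$ with $Q$ from \eqref{Q}, and put
\[
\mathcal L(x,y,\lambda):=f(x,y)+\nabla_yg(x,y)^T\lambda .
\]
A \emph{multiplier} at $(x,y)$ is a vector $\lambda\in\partial h(g(x,y))$ with $\mathcal L(x,y,\lambda)=0$. We abbreviate
\[
A=\nabla_y\mathcal L(x,y,\lambda),\quad C=\nabla_x\mathcal L(x,y,\lambda),\quad J=\nabla_yg(x,y),\quad E=\nabla_xg(x,y).
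\]
Given a multiplier $\lambda$, a matrix $B\in\B(g(x,y),\lambda)$ and $c\in\R^m$, the \emph{adjoint equation} in the unknowns $(p,\mu)\in\R^m\times\R^l$ is
\begin{equation}\label{AE}
A^Tp+J^T\mu=-c,\qquad (Jp,\mu)\in M_B .
\end{equation}

\begin{definition}
For $y\in S(x)$, let $\A(x,y)$ be the set of all pairs $(\zeta,c)$ such that $\zeta=C^Tp+E^T\mu$ for some multiplier $\lambda$, some $B\in\B(g(x,y),\lambda)$ and some solution $(p,\mu)$ of \eqref{AE}. We call $G\in\R^{m\times n}$ an \emph{adjoint matrix} at $(x,y)$ if $(G^Te_i,e_i)\in\A(x,y)$ for $i=1,\dots,m$.
\end{definition}

The square system \eqref{AE} is singular whenever $\ker B\cap\ker J^T\ne\{0\}$. This does not affect its solvability. The reason is the classical fact that the symplectic reduction of a Lagrangian subspace is Lagrangian even without transversality. In our notation it takes the following form.

\begin{lemma}\label{LemSolv}
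Let the columns of $Z$ be a basis of $V:=\{v\mid Jv\in\rge B\}$, and assume that
\begin{equation}\label{SOC}
\sk{(A+J^TWJ)v,v}>0\quad\mbox{for all }0\ne v\in V.
\end{equation}
Then \eqref{AE} is solvable for every $c$, and all its solutions have
\begin{equation}\label{p}
p=-Z\big(Z^T(A^T+J^TWJ)Z\big)^{-1}Z^Tc
\end{equation}
(with $p=0$ if $V=\{0\}$). In particular, an adjoint matrix exists.
\end{lemma}
\begin{proof}
We have $V^\perp=J^T\ker B$. By \eqref{MB}, a vector $p$ can therefore be completed to a solution of \eqref{AE} if and only if $p\in V$ and $(A^T+J^TWJ)p+c\in V^\perp$. Under \eqref{SOC} this is equivalent to \eqref{p}.
\end{proof}

\begin{remark}\label{RemNLP}
For inequality constraints, $h=\delta_{\R^l_-}$, one may take for $B$ the coordinate projection onto the inactive indices. Then $W=0$, and $V$ is the common kernel of the active gradients. So \eqref{SOC} follows from the ordinary second-order sufficient condition for the multiplier $\lambda$.
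\end{remark}

Now consider the space $\mathcal J:=\R^l\times\R^{l\times m}\times\R^m$, whose elements we write as $d=(w,J,z)$, and the definable set
\[
\Sigma:=\{(w,J,z,\lambda)\in\mathcal J\times\R^l\mid \lambda\in\partial h(w),\ z+J^T\lambda=0\}.
\]
Let $P\subset\mathcal J$ be its projection. The mapping $j:=(g,\nabla_yg,f)$ is $C^1$, and $\gph S=j^{-1}(P)$.

\begin{theorem}\label{ThNormal}
The set $P$ has a finite partition into definable embedded $C^1$ manifolds $P_i$, depending only on $h$ and $m$, with the following property. If $d=(w,J,z)\in P_i$, $(d,\lambda)\in\Sigma$, $B\in\B(w,\lambda)$ and $(Jp,\mu)\in M_B$, then
\[
\omega:=(\mu,\lambda p^T,p)\quad\mbox{is orthogonal to }T_{P_i}(d).
\]
If, in addition, $d=j(x,y)$ and $(p,\mu)$ solves \eqref{AE}, then with $\zeta=C^Tp+E^T\mu$ one has
\begin{equation}\label{pull}
\sk{\omega,\nabla j(x,y)(u,v)}=\sk{\zeta,u}-\sk{c,v}\quad\mbox{for all }(u,v)\in\R^n\times\R^m.
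\end{equation}
\end{theorem}
\begin{proof}
Take the partition of $\R^l$ given by (D3) for $\prox_h$. By (D2), decompose $\mathcal J\times\R^l$ into $C^1$ cells compatibly with $\Sigma$ and with the preimages of the pieces under $(w,J,z,\lambda)\mapsto w+\lambda$. Let the $P_i$ be the projections of the cells contained in $\Sigma$.

Fix $d,\lambda,B,p,\mu$ as in the statement and $\dot d=(\dot w,\dot J,\dot z)\in T_{P_i}(d)$. The cell containing $(d,\lambda)$ is mapped submersively onto $P_i$. Hence it contains a $C^1$ curve through $(d,\lambda)$ with velocity $(\dot d,\dot\lambda)$ for some $\dot\lambda$. Along this curve $z+J^T\lambda=0$ and $w=\prox_h(w+\lambda)$, and $w+\lambda$ stays in one piece of the partition. Differentiation gives
\[
\dot z+\dot J^T\lambda+J^T\dot\lambda=0,\qquad (\dot w,\dot\lambda)\in M_B .
\]
Consequently, by \eqref{selfadj},
\[
\sk{\omega,\dot d}=\sk{\mu,\dot w}+\sk{p,\dot J^T\lambda+\dot z}=\sk{\mu,\dot w}-\sk{Jp,\dot\lambda}=0.
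\]
Finally, for $\dot d=\nabla j(x,y)(u,v)$ we have $\dot w=Eu+Jv$ and $\dot J^T\lambda+\dot z=Cu+Av$. Together with \eqref{AE} this gives \eqref{pull}.
\end{proof}

The proof does not select a multiplier as a function of $(x,y)$, which would be difficult for general $f$ and $g$. It lifts one tangent vector, and the lift exists at every multiplier.

\begin{corollary}\label{CorCurves}
Let $t\mapsto(x(t),y(t))$ be a curve in $\gph S$. With the exception of countably many $t$, at each $t$ where the curve is differentiable one has
\[
\sk{c,y'(t)}=\sk{\zeta,x'(t)}\quad\mbox{for all }(\zeta,c)\in\A(x(t),y(t)).
\]
\end{corollary}
\begin{proof}
Put $d(t)=j(x(t),y(t))$. Each set $d^{-1}(P_i)\subset\R$ has at most countably many isolated points. At its other points $d'(t)$ is tangent to $P_i$ whenever it exists. Now apply Theorem~\ref{ThNormal}.
\end{proof}

\section{On the ImP approach without constraint qualifications}

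\subsection{Differentiability of the solution mapping}

Recall that $\sigma$ is \emph{approximately differentiable} at $x$ if its restriction to some set of density one at $x$ is differentiable at $x$. By Lemma~\ref{LemSolv}, the main hypothesis of the next theorem holds if \eqref{SOC} is fulfilled, at each $x$, for one multiplier and one matrix $B$.

\begin{theorem}\label{ThDiff}
Let $\Omega\subset\R^n$ be open and let $\sigma(x)\in S(x)$, $x\in\Omega$. Assume that $\sigma$ is continuous or that $S(x)=\{\sigma(x)\}$ on $\Omega$, and that an adjoint matrix exists at $(x,\sigma(x))$ for each $x\in\Omega$. Then there is a set $N$, covered by countably many Lipschitz hypersurfaces, such that the following statements hold.
\begin{enumerate}
\item[(i)] For $x\in\Omega\setminus N$ the adjoint matrix $G(x)$ is unique, and $\zeta=G(x)^Tc$ for all $(\zeta,c)\in\A(x,\sigma(x))$. If $\sigma$ is differentiable at such an $x$, then $\nabla\sigma(x)=G(x)$.
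\item[(ii)] The set $\Omega\setminus N$ contains an open set, dense in $\Omega$, on which $\sigma$ is $C^1$. At almost every $x\in\Omega$, the mapping $\sigma$ is approximately differentiable with derivative $G(x)$.
\item[(iii)] Let $\sigma$ be continuous and $\Omega$ convex. Then $\sigma$ is Lipschitz with constant $K$ if and only if $\norm{G(x)}\le K$ almost everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
We first cover $\gph\sigma$ by countably many $C^1$ graphs. Let $(\bar x,\bar y)\in\gph\sigma$ and $\bar d=j(\bar x,\bar y)\in P_i$, and let $\bar G$ be an adjoint matrix at $(\bar x,\bar y)$. Its rows come with vectors $\omega_1,\dots,\omega_m$ normal to $P_i$ at $\bar d$. Since $P_i$ is an embedded $C^1$ manifold, there is a $C^1$ mapping $H$ from a neighborhood of $\bar d$ to $\R^m$ that vanishes on $P_i$ and whose components have these gradients at $\bar d$. By \eqref{pull},
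\[
\nabla(H\circ j)(\bar x,\bar y)=(\bar G,\,-I).
\]
The implicit function theorem shows that, in an open neighborhood $O$ of $(\bar x,\bar y)$, the set $j^{-1}(P_i)$ is contained in the graph of a $C^1$ function of $x$.

For each $i$, countably many such neighborhoods cover $\gph\sigma\cap j^{-1}(P_i)$. We thus obtain indices $i_k$, open sets $O_k$ and $C^1$ mappings $\sigma_k$ such that the sets
\[
X_k:=\{x\in\Omega\mid (x,\sigma(x))\in O_k\cap j^{-1}(P_{i_k})\}
\]
cover $\Omega$ and $\sigma=\sigma_k$ on $X_k$. The sets $j^{-1}(P_i)$ are locally closed, and under either hypothesis $\gph\sigma$ is a countable union of compact sets. So each $X_k$ is a countable union of compact sets.

Let $x\in X_k$ and $u\in T_{X_k}(x)$. The $C^1$ mapping $j(\cdot,\sigma_k(\cdot))$ sends $X_k$ into $P_{i_k}$. Therefore $\nabla j(x,\sigma(x))(u,\nabla\sigma_k(x)u)$ is tangent to $P_{i_k}$, and Theorem~\ref{ThNormal} gives
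\begin{equation}\label{tang}
\sk{\zeta,u}=\sk{c,\nabla\sigma_k(x)u}\quad\mbox{for all }(\zeta,c)\in\A(x,\sigma(x)).
\end{equation}
Put $N_k:=\{x\in X_k\mid T_{X_k}(x)\ne\R^n\}$ and $N:=\Omega\setminus\bigcup_k(X_k\setminus N_k)\subset\bigcup_kN_k$.

The following standard argument shows that $N_k$ is small. For $x\in N_k$ there are an open circular cone $D$ with rational data and a rational $\rho>0$ such that $x+D$ contains no point of $X_k$ within distance $\rho$ of $x$. Consider the points of $N_k$ that have the same $D$ and $\rho$ and lie in a ball of diameter less than $\rho$. Their differences avoid $D\cup(-D)$, so they lie on a Lipschitz hypersurface. Countably many of these sets cover $N_k$.

(i) For $x\in X_k\setminus N_k$, relation \eqref{tang} holds for all $u$. This gives the first claim with $G(x)=\nabla\sigma_k(x)$. If $\sigma$ is differentiable at $x$, then $\nabla\sigma(x)$ and $\nabla\sigma_k(x)$ agree on $T_{X_k}(x)=\R^n$.

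(ii) By Baire's theorem, the union of the interiors of the $X_k$ is dense in $\Omega$. It avoids $N$, and $\sigma$ is $C^1$ on it. Further, almost every point of $X_k$ is a density point of $X_k$ and lies outside $N_k$.

(iii) Necessity follows from (i) and Rademacher's theorem. For sufficiency, fix unit vectors $u$ and $c$. Almost every line parallel to $u$ meets the null set $\bigcup_kN_k\cup\{\norm{G}>K\}$ in a set of length zero. A segment $[a,b]\subset\Omega$ of such a line is a disjoint union of measurable sets $I_k\subset X_k$. On $I_k$, the function $\psi=\sk{c,\sigma}$ coincides with a $C^1$ function whose derivative along $u$ has modulus at most $K$ almost everywhere in $I_k$. Hence the measure of $\psi(I_k)$ is at most $K$ times the length of $I_k$. As $\psi$ is continuous, summation gives $|\psi(b)-\psi(a)|\le K\norm{b-a}$. By continuity this extends to all segments.
\end{proof}

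\begin{remark}
Some assumption like definability of $h$ is needed. Let $l=m=n=1$, $f=y-x$ and $g=y$, so that $\sigma=\prox_h$. Choose $h$ so that $\prox_h'$ is the characteristic function of a set which, like its complement, has positive measure in every interval. Then both $0$ and $1$ are adjoint matrices at every $x$.
\end{remark}

\subsection{Semismoothness of the solution mapping}

A bundle method also evaluates its oracle on the exceptional set $N$. The next theorem gives two situations in which this does no harm.

\begin{theorem}\label{ThSS}
Let $\sigma$ be a continuous selection of $S$ on an open set $\Omega$. Let $\Psi$ be locally bounded, where each $\Psi(x)$ is a nonempty set of adjoint matrices at $(x,\sigma(x))$. Then $\sigma$ is $\Psi$-ss on $\Omega$ in each of the following cases:
\begin{enumerate}
\item[(a)] the vectors $\lambda,p,\mu$ that generate the rows of the matrices in $\Psi(x)$ can be chosen bounded, locally uniformly in $x$;
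\item[(b)] $f$, $g$ and $\sigma$ are definable.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For each $\bar d\in\mathcal J$ and each $i$ we claim that
\begin{equation}\label{whit}
\sup\{|\sk{\omega,d-\bar d}|\mid \omega\perp T_{P_i}(d),\ \norm{\omega}\le1\}=o(\norm{d-\bar d})\quad\mbox{as }d\to\bar d,\ d\in P_i.
\end{equation}
Otherwise there are $\delta>0$, a definable curve $d(t)\in P_i$ with $\norm{d(t)-\bar d}=t$, and unit normals $\omega(t)$ with $|\sk{\omega(t),d(t)-\bar d}|\ge\delta t$. But $\sk{\omega(t),d'(t)}=0$, and $d'(t)-(d(t)-\bar d)/t\to0$ as in the proof of Lemma~\ref{LemCurve}. This proves \eqref{whit}.

Fix $\bar x\in\Omega$ and put $u=x-\bar x$, $v=\sigma(x)-\sigma(\bar x)$. Since $j$ is $C^1$ and $\sigma$ is continuous,
\[
j(x,\sigma(x))-j(\bar x,\sigma(\bar x))=\nabla j(x,\sigma(x))(u,v)+o(\norm u+\norm v).
\]
The normals $\omega$ belonging to the rows of $G\in\Psi(x)$ are bounded. So \eqref{pull} and \eqref{whit} give $\norm{v-Gu}=o(\norm u+\norm v)$, uniformly in $G$. Because $G$ is bounded, it follows that $\norm v=O(\norm u)$ and $\norm{v-Gu}=o(\norm u)$.

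(b) The assertion is local. We may thus enlarge $\Psi(x)$ to the set of all adjoint matrices with norm at most some constant. This mapping is definable, and Corollary~\ref{CorCurves} verifies the hypothesis of Lemma~\ref{LemCurve}.
\end{proof}

In case (b), neither the multipliers nor the vectors $\mu$ have to be bounded. This is what allows us to drop CRCQ below.

\subsection{Strongly monotone equilibria}

Let $\Omega\supset U_{ad}$ be open, put $q_x:=h(g(x,\cdot))$, and assume the following for all $x\in\Omega$.
\begin{itemize}
\item[(M1)] $f(x,\cdot)$ is strongly monotone with a modulus $\kappa>0$ independent of $x$.
\item[(M2)] $\sk{\lambda,g(x,\cdot)}$ is convex for each $\lambda$ in the domain of the conjugate $h^*$, and $q_x\not\equiv\infty$.
\end{itemize}
Then $q_x=\sup_\lambda\{\sk{\lambda,g(x,\cdot)}-h^*(\lambda)\}$ is proper, lsc and convex. From now on, $\sigma(x)$ denotes the unique solution of
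\begin{equation}\label{VI}
0\in f(x,y)+\partial q_x(y).
\end{equation}
We have $S(x)\subset\{\sigma(x)\}$, with equality exactly if a multiplier exists. Slater's condition is sufficient for this, but not necessary. For every $\lambda\in\dom h^*$ one has $\sk{Av,v}\ge\kappa\norm v^2$, so \eqref{SOC} holds for all multipliers and all $B$.

We say that the constraints are \emph{fixed} if $g$ does not depend on $x$. In this case strong monotonicity gives $\kappa\norm{\sigma(x)-\sigma(x')}\le\norm{f(x,\sigma(x))-f(x',\sigma(x))}$, and so $\sigma$ is locally Lipschitz.

Let $\varphi$ be $\Phi$-ss on $\R^n\times\R^m$. By (S2) we may assume that $\Phi$ has a closed graph. For $\varphi\in C^1$ we take $\Phi=\{\nabla\varphi\}$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}Oracle:
\begin{description}
\item[\rm 1)] For the given $x$, compute $y=\sigma(x)$ and any multiplier $\lambda$. Pick any $(c_0,c)\in\Phi(x,y)$.
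\item[\rm 2)] Pick any $B\in\B(g(x,y),\lambda)$.
\item[\rm 3)] Compute any solution $(p,\mu)$ of \eqref{AE}.
\item[\rm 4)] Return $\varphi(x,y)$ and $\xi=c_0+C^Tp+E^T\mu$.
\end{description}
\end{minipage}}
\medskip

Let $\Theta(x)$ be the set of all vectors $\xi$ that this oracle can return.

\begin{corollary}\label{CorImP}
Assume {\rm(M1), (M2)} and that a multiplier exists for each $x\in\Omega$. Then the oracle is well defined, and the following statements hold.
\begin{enumerate}
\item[(i)] If $\varphi$ is $C^1$ and $\sigma$ is locally Lipschitz (for instance, if the constraints are fixed), then $\Theta(x)=\{\nabla\vartheta(x)\}$ for almost every $x\in\Omega$.
\item[(ii)] If the constraints are fixed and $f,g$ are definable, then $\vartheta$ is $\Theta$-ss on $\Omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
The oracle is well defined by Lemma~\ref{LemSolv}. Statement (i) follows from Theorem~\ref{ThDiff}(i) and Rademacher's theorem. In (ii) we have $E=0$ and $C=\nabla_xf$. By \eqref{p}, the output is $\xi=c_0+G^Tc$ with the adjoint matrix
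\begin{equation}\label{G}
G=-Z\big(Z^T(A+J^TWJ)Z\big)^{-1}Z^T\nabla_xf(x,y).
\end{equation}
Taking $Z$ with orthonormal columns, we see that $\norm G\le\norm{\nabla_xf(x,y)}/\kappa$ for all $\lambda$ and $B$. The restriction of $\sigma$ to any ball in $\Omega$ is definable. So Theorem~\ref{ThSS}(b) and (S1) apply.
\end{proof}

In case (ii), let $U_{ad}$ be a convex polyhedron and run the bundle trust algorithm \cite{SZ} with this oracle. By \cite[Theorem 3.10]{GO26}, if the iterates are bounded, they have an accumulation point $\hat x$ with
\[
0\in(\cocl\Theta)(\hat x)+N_{U_{ad}}(\hat x).
\]
This is the conclusion of \cite{GKO}, now for arbitrary definable convex constraints that admit multipliers.

In case (i), semismoothness may fail, but exact gradients at random points suffice. Let $U_{ad}=\R^n$ and let $\vartheta$ be $K$-Lipschitz with $\vartheta(x^{(0)})-\inf\vartheta\le\Delta$. The method of \cite{DDLPY} evaluates gradients only at random points with absolutely continuous laws, so it can be run with our oracle. With probability $1-\gamma$ it finds, in $O\big(\Delta K^2\delta^{-1}\tau^{-3}\log(\Delta/(\gamma\delta\tau))\big)$ calls, a point such that some convex combination of Clarke subgradients within distance $\delta$ of it has norm at most $\tau$.

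\begin{remark}
For constraints depending on $x$, the mapping $\sigma$ need not be Lipschitz even under MFCQ \cite{Rob}. Theorem~\ref{ThDiff}(iii) decides when a continuous $\sigma$ is. The classical case of inequalities under MFCQ and CRCQ falls under Theorem~\ref{ThSS}(a). There $\sigma$ is continuous and the multipliers are locally bounded. With $B$ from Remark~\ref{RemNLP} one has $\norm p\le\norm c/\kappa$, and the least-norm choice of $\mu$ is locally bounded because the pseudoinverse is continuous on matrices of constant rank.
\end{remark}

For $f(x,y)=y-x$ we obtain a chain rule for SC derivatives.

\begin{corollary}\label{CorChain}
Let $g$ be independent of $x$, assume {\rm(M2)}, and suppose that $q=h\circ g$ satisfies $\partial q(y)=\nabla g(y)^T\partial h(g(y))$ for all $y$. For $y^*=J^T\lambda$ with $\lambda\in\partial h(g(y))$ and for $B\in\B(g(y),\lambda)$, put
\[
L:=\big\{(v,\nabla^2\sk{\lambda,g}(y)v+J^T\nu)\mid (Jv,\nu)\in M_B\big\}.
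\]
Then $L=\rge(G,I-G)$, where $G$ is the symmetric matrix \eqref{G} for $f=y-x$. For almost every $x=y+y^*$ and all choices of $\lambda$ and $B$, the subspace $L$ is the tangent space to $\gph\partial q$ at $(y,y^*)$. If $g$ is definable, then $\prox_q$ is semismooth on $\R^m$ with respect to the set of these matrices $G$.
\end{corollary}
\begin{proof}
Here $A=I+\nabla^2\sk{\lambda,g}(y)$. By \eqref{MB}, the relation $(v,u-v)\in L$ means that $v\in V$ and $(A+J^TWJ)v-u\in V^\perp$, that is, $v=Gu$. Since $\sigma=\prox_q$, the remaining claims follow from Theorems~\ref{ThDiff}(i) and \ref{ThSS}(b).
\end{proof}

For $B$ as in Remark~\ref{RemNLP}, $L$ is the subspace constructed in \cite[Section 3.2]{GKO}. If, moreover, $g$ is affine, $G$ is a Han--Sun Jacobian. A new instance is the projection onto the doubly nonnegative cone. There $g(Y)=(Y,Y)$, and $B$ is assembled from Jacobians of the projections onto the semidefinite cone and onto the orthant.

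The exceptional set in Corollary~\ref{CorChain} cannot be omitted. For the constraints $y_1^2\le y_2$ and $2y_1^2\le y_2$, the projection is smooth near $x=(0,-1)$, but only the multiplier $(0,1)$ gives its derivative at this point. The next example shows that the last assertion needs more than smoothness of $g$.

\begin{example}\label{ExFlat}
Let $\gamma(t)=a\,e^{-1/t^2}\sin(1/t)$, $\gamma(0)=0$, with $a>0$ so small that $|\gamma''|\le2$. The set
\[
\Gamma=\{y\in\R^2\mid y_1^2\le y_2,\ y_1^2+\gamma(y_1)\le y_2\}
\]
is given by two convex $C^\infty$ inequalities that satisfy MFCQ. Let $\sigma$ be the projection onto $\Gamma$. At $y^k=(t_k,t_k^2)$ with $t_k=1/(k\pi)$, both constraints are active and their gradients are independent. Choose $x^k$ in the interior of $y^k+N_\Gamma(y^k)$ with $\norm{x^k-y^k}\le t_k^2$. Then $\nabla\sigma(x^k)=0$, while $\norm{\sigma(x^k)-\sigma(0)}/\norm{x^k}\to1$. By (S2), there is no $\Psi$ for which $\sigma$ is $\Psi$-ss on a neighborhood of $0$. Corollary~\ref{CorImP}(i) still applies.
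\end{example}

\section{Inexact equilibria and equilibria without multipliers}

In this section we assume (M1), (M2) and that $f$, $g$ and $\Omega$ are definable. We do not assume that multipliers exist. Thus nothing beyond feasibility is required of the convex constraints in \eqref{VI}.

\subsection{The regularized adjoint equation}

An \emph{approximate equilibrium} is a tuple $\pi=(x,y,w,\lambda,B,\eps)$ with $x\in\Omega$, $\lambda\in\partial h(w)$, $B\in\B(w,\lambda)$ and $\eps>0$. Its residuals and its error are
\[
r:=\mathcal L(x,y,\lambda),\quad s:=g(x,y)-w,\quad \rho:=\frac{s-\eps\lambda}{\sqrt\eps},\qquad \eta(\pi):=\norm r+\norm\rho+\eps .
\]
The matrix $W_\eps:=(I-B)\big(B+\eps(I-B)\big)^{-1}$ is symmetric with eigenvalues in $[0,1/\eps]$, and
\begin{equation}\label{Weps}
(a,a^*)\in M_B\iff a^*=W_\eps(a+\eps a^*).
\end{equation}
We replace the adjoint matrix by
\begin{equation}\label{Geps}
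G(\pi):=-(A+J^TW_\eps J)^{-1}(C+J^TW_\eps E).
\end{equation}
The product $G(\pi)^Tc$ requires one linear system with a positive definite matrix.

Approximate equilibria with arbitrarily small error exist for every $x\in\Omega$. Indeed, let $h_\eps$ be the Moreau envelope of $h$. Since $h_\eps^*=h^*+\frac\eps2\norm{\cdot}^2$, the function $h_\eps(g(x,\cdot))$ is convex and $C^1$. So the equation $f+\nabla_yg^T\nabla h_\eps(g)=0$ has a solution $y$. With $\lambda=\nabla h_\eps(g(x,y))$ and $w=g(x,y)-\eps\lambda$ we get $\eta=\eps$. One can also use the output $(y,w,\lambda)$ of any other solver for which $\norm r$ and $(1+\norm\lambda)\norm s$ are small. For $s\ne0$, the choice $\eps=\norm s/(1+\norm\lambda)$ gives
\[
\eta\le\norm r+\norm s+2\sqrt{(1+\norm\lambda)\norm s}.
\]

\begin{lemma}\label{LemConv}
Let $\eta(\pi_k)\to0$ and $x_k\to\bar x\in\Omega$. If $x_k=\bar x$ for all $k$, or if the constraints are fixed, then $y_k\to\sigma(\bar x)$.
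\end{lemma}
\begin{proof}
Write $g=g(\bar x,\cdot)$, $q=q_{\bar x}$ and $\bar y=\sigma(\bar x)$. From $\lambda_k\in\partial h(w_k)$ and the convexity of $\sk{\lambda_k,g}$ we obtain
\[
q(\bar y)\ge h(w_k)+\sk{\nabla g(y_k)^T\lambda_k,\bar y-y_k}+\sk{\lambda_k,s_k}.
\]
Since $\sk{\lambda_k,s_k}=\eps_k\norm{\lambda_k}^2+\sqrt{\eps_k}\sk{\lambda_k,\rho_k}\ge\frac12\eps_k\norm{\lambda_k}^2-\frac12\norm{\rho_k}^2$, it follows that
\begin{equation}\label{energy}
\sk{f(x_k,y_k)-r_k,y_k-\bar y}+h(w_k)+\tfrac12\eps_k\norm{\lambda_k}^2\le q(\bar y)+\tfrac12\norm{\rho_k}^2 .
\end{equation}
Fix $\lambda_0\in\dom h^*$. By (M2) there is a constant $K$ with
\[
h(w_k)\ge\sk{\lambda_0,g(y_k)-s_k}-h^*(\lambda_0)\ge-K(1+\norm{y_k}+\norm{s_k}),
\]
and $\norm{s_k}\le\eps_k\norm{\lambda_k}+\sqrt{\eps_k}\norm{\rho_k}$. Hence \eqref{energy} and (M1) show that $y_k$ and $\eps_k\norm{\lambda_k}^2$ are bounded. In particular, $s_k\to0$. For an accumulation point $y$ of $y_k$, lower semicontinuity of $h$ gives $\sk{f(\bar x,y),y-\bar y}+q(y)\le q(\bar y)$. On the other hand, $q(y)\ge q(\bar y)-\sk{f(\bar x,\bar y),y-\bar y}$ by \eqref{VI}. Thus $y=\bar y$ by (M1).
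\end{proof}

\begin{theorem}\label{ThInexact}
Under the assumptions of this section the following statements hold.
\begin{enumerate}
\item[(i)] There is a dense open definable set $\Omega_0\subset\Omega$ on which $\sigma$ is $C^1$, such that $G(\pi_k)\to\nabla\sigma(x)$ whenever $x_k=x\in\Omega_0$ and $\eta(\pi_k)\to0$.
\item[(ii)] Let the constraints be fixed. Whenever $x_k\to x\in\Omega$ and $\eta(\pi_k)\to0$, the sequence $G(\pi_k)$ is bounded. Let $\Psi_0(x)$ be the set of accumulation points of all such sequences. Then $\Psi_0$ is locally bounded, its graph is closed relative to $\Omega$, and $\sigma$ is $\Psi_0$-ss on $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1.} Consider a definable family $\pi(t,\eps)$, $0<\eps<\eps_0(t)$, of approximate equilibria whose last entry is $\eps$. Assume that for each $t$, as $\eps\downarrow0$,
\[
\eta\to0,\qquad x(t,\eps)\to x_0(t)\in\Omega,\qquad y(t,\eps)\to\sigma(x_0(t)).
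\]
Denote $\partial_t$ by a dot. We claim that, for all but finitely many $t$,
\begin{equation}\label{claim}
\dot x(t,\eps)\to x_0'(t),\qquad G(\pi(t,\eps))\,\dot x(t,\eps)\to(\sigma\circ x_0)'(t).
\end{equation}
By (D2), after deleting finitely many $t$ and decreasing $\eps_0$, we may assume that the domain of the family is open and the family is $C^1$. We may also assume that, on each component of the domain, $w+\lambda$ stays in one piece of the partition (D3) for $\prox_h$. Then
\[
A\dot y+C\dot x+J^T\dot\lambda=\dot r,\qquad (E\dot x+J\dot y-\dot s,\ \dot\lambda)\in M_B .
\]
Since $\eps$ is held fixed, $\dot s-\eps\dot\lambda=\sqrt\eps\,\dot\rho$. So \eqref{Weps} gives $\dot\lambda=W_\eps(E\dot x+J\dot y-\sqrt\eps\,\dot\rho)$. Hence $e:=\dot y-G(\pi)\dot x$ satisfies
\[
(A+J^TW_\eps J)e=\dot r+\sqrt\eps\,J^TW_\eps\dot\rho .
\]
Multiplying by $e$ and using $\norm{W_\eps}\le1/\eps$, we obtain
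\[
\kappa\norm e^2+\norm{W_\eps^{1/2}Je}^2\le\norm{\dot r}\norm e+\norm{W_\eps^{1/2}Je}\,\norm{\dot\rho},
\]
and so $\kappa\norm e^2\le\norm{\dot r}\norm e+\frac14\norm{\dot\rho}^2$. Now apply Lemma~\ref{LemFamily} to $r,\rho,x$ and $y$. For all but finitely many $t$ it gives $\dot r\to0$, $\dot\rho\to0$, $\dot x\to x_0'$ and $\dot y\to(\sigma\circ x_0)'$. Thus $e\to0$, and \eqref{claim} follows.

\emph{Step 2: proof of (i).} The mapping $\sigma$ is definable, so it is $C^1$ on a dense open definable set $\Omega_1$. For $i=1,\dots,n$, let $D_i$ be the set of those $x\in\Omega_1$ for which there are $\delta>0$ and approximate equilibria at $x$, with arbitrarily small error, such that
\begin{equation}\label{bad}
\norm{G(\pi)e_i-\nabla\sigma(x)e_i}\ge\delta .
\end{equation}
This set is definable. Suppose that it contains a segment $x_0(t)=\bar x+te_i$, and choose $\delta=\delta(t)$ definably. Let $\Delta(t,\eps)\in[0,\infty]$ be the infimum of $\eta(\pi)$ over all $\pi$ at $x_0(t)$ that have last entry $\eps$ and satisfy \eqref{bad}. Since $\eps\le\eta$, the lower limit of $\Delta(t,\eps)$ as $\eps\downarrow0$ is zero. By (D1) it is a limit. Choose such tuples $\pi(t,\eps)$ definably with $\eta<\Delta+\eps$. By Lemma~\ref{LemConv}, Step~1 applies with $\dot x=e_i$, and \eqref{claim} contradicts \eqref{bad}. So each $D_i$ has empty interior and is nowhere dense. Remove the closures of the $D_i$ from $\Omega_1$ to obtain $\Omega_0$.

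\emph{Step 3: proof of (ii).} For fixed constraints, $\norm{G(\pi)}\le\norm{\nabla_xf(x,y)}/\kappa$. Together with Lemma~\ref{LemConv} this shows that the sequences are bounded and that $\Psi_0$ is locally bounded with nonempty values. The mapping $\Psi_0$ is definable, and a diagonal argument shows that its graph is closed.

Let $x_0(t)$ be a definable $C^1$ curve and let $G_0(t)\in\Psi_0(x_0(t))$ be a definable selection. Let $\Delta(t,\eps)$ now be the infimum of
\[
\norm{x-x_0(t)}+\norm{G(\pi)-G_0(t)}+\eta(\pi)
\]
over all $\pi$ with last entry $\eps$. As in Step 2, $\Delta(t,\eps)\to0$, and we can choose $\pi(t,\eps)$ definably with value less than $\Delta+\eps$. By Lemma~\ref{LemConv} and \eqref{claim}, $(\sigma\circ x_0)'(t)=G_0(t)x_0'(t)$ for all but finitely many $t$. Lemma~\ref{LemCurve} completes the proof.
\end{proof}

If $\lambda$ stays bounded, then $\eta\to0$ means that $r\to0$, $\eps\to0$ and $\norm s^2/\eps\to0$. The last condition cannot be weakened, even under Slater's condition.

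\begin{example}\label{ExDiscs}
Let $\mathbb B$ be the closed unit disc in $\R^2$, and let $f=y-x$, $g(y)=(y,y)$ and $h=\delta_{\mathbb B\times\mathbb B}$. For $\norm x>1$ we have $\sigma(x)=y:=x/\norm x$, and the multipliers are nonunique. Let $v$ be a unit vector orthogonal to $y$, so that $\nabla\sigma(x)v=v/\norm x$. For small $\theta>0$ put
\[
w^\pm=y\cos\theta\pm v\sin\theta,\qquad \lambda^\pm=\alpha w^\pm,\qquad \alpha=\frac{\norm x-1}{2\cos\theta}.
\]
Then $r=0$ and $\norm s^2=4(1-\cos\theta)$. The matrix $B$ is unique. The two blocks of $W_\eps$ have the eigenvalue $1/\eps$ along $w^\pm$ and the eigenvalue $\alpha/(1+\eps\alpha)$ orthogonally to $w^\pm$. Therefore
\[
G(\pi)v=\Big(1+\frac{2\sin^2\theta}{\eps}+\frac{2\alpha\cos^2\theta}{1+\eps\alpha}\Big)^{-1}v .
\]
As $\theta,\eps\to0$, this tends to $\nabla\sigma(x)v$ if and only if $\norm s^2/\eps\to0$. Without regularization one gets $V=\{0\}$, and \eqref{G} returns the zero matrix. This happens for every $x$ outside the disc, however small the residual is.
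\end{example}

\subsection{A bundle method with inexact oracle}

Let the constraints be fixed, let $U_{ad}\subset\Omega$ be nonempty, compact and convex, and let $\varphi$ and $\Phi$ be as in Section 4.3. Put
\[
\Theta_0(x):=\co\{c_0+G^Tc\mid (c_0,c)\in\Phi(x,\sigma(x)),\ G\in\Psi_0(x)\}.
\]
This mapping is locally bounded and has a closed graph. By Theorem~\ref{ThInexact}(ii) and (S1), $\vartheta$ is $\Theta_0$-ss. By (S2), $\Theta_0(x)$ contains the Clarke subdifferential of $\vartheta$ and equals $\{\nabla\vartheta(x)\}$ almost everywhere.

The \emph{oracle of accuracy $\bar\eta$} takes any approximate equilibrium $\pi$ at $x$ with $\eta(\pi)\le\bar\eta$. It returns $\tilde\vartheta(x)=\varphi(x,y)$ and $\xi(x)=c_0+G(\pi)^Tc$ with some $(c_0,c)\in\Phi(x,y)$. Within one run, repeated calls at the same point reuse the first answer. Lemma~\ref{LemConv} and Theorem~\ref{ThInexact}(ii) give the following property.
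\begin{itemize}
\item[(O)] If $x_k\to x$ in $U_{ad}$ and the accuracies tend to zero, then the returned values tend to $\vartheta(x)$. The returned vectors are bounded and have their accumulation points in $\Theta_0(x)$.
\end{itemize}

The next procedure combines a trust-region bundle step with a bisection search in the spirit of \cite{Mif,KL}. Its parameters are $\delta,\tau>0$. It starts from any $x\in U_{ad}$ with the bundle $\Xi=\{\xi(x)\}$.
\begin{description}
\item[\rm 1)] Let $u$ minimize $\max_{\xi\in\Xi}\sk{\xi,u}$ subject to $\norm u\le\delta$ and $x+u\in U_{ad}$. If the minimum is at least $-\tau\delta$, stop.
\item[\rm 2)] If $\tilde\vartheta(x+u)\le\tilde\vartheta(x)-\frac12\tau\delta$, replace $x$ by $x+u$, reset $\Xi=\{\xi(x)\}$ and go to 1).
\item[\rm 3)] Put $[a,b]=[0,1]$. While $\sk{\xi(x+tu),u}<-\frac34\tau\delta$ for both $t=a$ and $t=b$, replace $[a,b]$ by one of its halves on which the difference quotient of $t\mapsto\tilde\vartheta(x+tu)$ exceeds $-\frac12\tau\delta$. Add to $\Xi$ a vector $\xi(x+tu)$ that ended this loop, and go to 1).
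\end{description}
In stage $i=1,2,\dots$ of the \emph{method} we put $\delta=\tau=1/i$. For $k=i,i+1,\dots$ we run the procedure with accuracy $2^{-k}$ and a budget of $2^k$ oracle calls, until one run stops within its budget. Its final point is $x^{(i)}$.

\begin{theorem}\label{ThBundle}
Assume {\rm(M1), (M2)}, that $f$, $g$ and $\Omega$ are definable, that the constraints are fixed, that $\varphi$ is $\Phi$-ss with $\gph\Phi$ closed, and that $U_{ad}\subset\Omega$ is nonempty, compact and convex. Then every stage of the method is finite, and every accumulation point $\hat x$ of $x^{(i)}$ satisfies
\[
0\in\Theta_0(\hat x)+N_{U_{ad}}(\hat x).
\]
\end{theorem}
\begin{proof}
Fix $\delta$ and $\tau$. We show that, for all sufficiently small $\bar\eta$, the number of oracle calls of the procedure has a bound independent of $\bar\eta$. This makes every stage finite.

By (O) and compactness, all returned values and vectors are uniformly bounded for small $\bar\eta$. This bounds the number of moves in 2). A vector $\xi$ added in 3) satisfies $\sk{\xi-\xi',u}>\frac14\tau\delta$ for all $\xi'\in\Xi$, and hence $\norm{\xi-\xi'}>\tau/4$. This bounds the size of the bundle.

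It remains to bound the number of bisections in one execution of 3). If there were no bound, we could find executions with accuracies tending to zero, data $(x_k,u_k)$ and at least $k$ bisections. Pass to a subsequence along which $(x_k,u_k)\to(x,u)$ and, for each $\nu$, the $\nu$-th interval is eventually a fixed interval $[a_\nu,b_\nu]$. By (O),
\begin{equation}\label{slope}
\vartheta(x+b_\nu u)-\vartheta(x+a_\nu u)\ge-\tfrac12\tau\delta\,(b_\nu-a_\nu),
\end{equation}
and at both endpoints $\Theta_0$ contains a vector $\xi$ with $\sk{\xi,u}\le-\frac34\tau\delta$. Let $t^*$ be the common point of the intervals. Semismoothness at $x+t^*u$, applied to both endpoints, bounds the left-hand side of \eqref{slope} from above by $-\frac34\tau\delta(b_\nu-a_\nu)+o(b_\nu-a_\nu)$. This is a contradiction for large $\nu$.

When stage $i$ stops, the minimax theorem gives $\bar\xi_i\in\co\Xi$ with $\sk{\bar\xi_i,u}\ge-i^{-2}$ for all $u$ feasible in 1). By convexity of $U_{ad}$,
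\[
\sk{\bar\xi_i,x'-x^{(i)}}\ge-i^{-1}\max\{i^{-1},\norm{x'-x^{(i)}}\}\quad\mbox{for all }x'\in U_{ad}.
\]
The vectors in $\Xi$ were computed within distance $1/i$ of $x^{(i)}$, with accuracy at most $2^{-i}$. Let $x^{(i)}\to\hat x$ along a subsequence. By Carath\'eodory's theorem and (O), a further subsequence of $\bar\xi_i$ converges to some $\bar\xi\in\Theta_0(\hat x)$. The last inequality gives $-\bar\xi\in N_{U_{ad}}(\hat x)$.
\end{proof}

\section{Conclusion}

For equilibria of the form \eqref{Q} with a definable convex $h$ we have obtained the following.
\begin{enumerate}
\item[(i)] If multipliers exist, a second-order condition holds and the solution mapping is continuous, then the adjoint equation computes its derivative on a dense open set and its approximate derivative almost everywhere. This is true for arbitrary $f\in C^1$ and $g\in C^2$, however degenerate the constraints are.
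\item[(ii)] For strongly monotone convex problems with definable data, fixed constraints and existing multipliers, the adjoint equation supplies pseudosubgradients at every point.
\item[(iii)] In that class, a regularized adjoint equation needs neither multipliers nor exact equilibria. For a semismooth objective and a compact convex set of controls, it gives a convergent ImP method.
\end{enumerate}
As in \cite{GKO}, the stationarity conditions for the bundle methods may be weaker than Clarke stationarity, although the two subdifferentials differ only on a null set. When the constraints depend on $x$ and $\sigma$ is not Lipschitz, Theorems~\ref{ThDiff} and \ref{ThInexact}(i) still provide derivatives, but we make no claim about the convergence of a minimization method.

\end{document}
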